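\documentclass[floatfix,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Nfp}{{\cal N}_{\rm fp}}
\newcommand{\Gi}{G^{\rm in}}
\newcommand{\Go}{G^{\rm out}}
\begin{document}

\title{A short proof of fixed-point clustering in random Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random Boolean networks in which a fraction $\alpha<1$ of the
$N$ variables is regulated. Correale, Leone, Pagnani, Weigt and Zecchina
found with the cavity method that the fixed points have entropy
$(1-\alpha)\ln2$, and that they split at a threshold into exponentially
many distant clusters. For XOR networks with any number $K\ge2$ of
inputs we give an elementary proof, including the exact threshold and
complexity. It rests on Parseval's identity and on one weighted count,
made after a bounded number of rounds of leaf removal. For two-input
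mixtures of XOR and AND-OR functions we prove the entropy formula and,
when the XOR fraction is positive, the existence of both phases. We do
not locate the transition line of the mixtures, which was originally
estimated numerically.
\end{abstract}

\maketitle

\section{Introduction}

Cells with the same genome can maintain very different patterns of gene
expression. In Kauffman's model \cite{Kauf} a gene is a binary variable,
its regulation is a Boolean function of a few other genes, and a
stationary pattern is a fixed point of the resulting network. One would
like to know how many such patterns there are, and whether one can be
turned into another by small changes.

Correale {\it et al.} \cite{CLPWZ,letter} addressed these questions for
random networks with external inputs. Their main result is a transition
from an easy phase, with a single cluster of fixed points, to a complex
phase, with exponentially many clusters at extensive distances. The
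entropy is $(1-\alpha)\ln2$ in both. They obtained the threshold and the
number of clusters analytically for XOR functions, and numerically for
mixtures with AND-OR functions. Their derivation assumes the validity of
belief and survey propagation.

Moments of the number of fixed points were later computed by Leone {\it
et al.} \cite{LPPZ}, who left the lower tail open for mixtures. For
networks without free inputs, Marcus {\it et al.} \cite{MTBD} relate
such moments to the Derrida--Pomeau map \cite{DP} and describe the
frozen phase through short feedback loops. Cooper and Frieze \cite{CF}
determine the rank of the two-input XOR system at $\alpha=1$.

We know of no earlier proof of the clustering transition in this
ensemble. The closest results concern ordinary random XORSAT, where the
picture of \cite{XOR} was proved by Achlioptas and Molloy \cite{AM} and
by Ibrahimi {\it et al.} \cite{IKKM}. The proof in \cite{AM} starts from
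the known structure of the final leaf-removal core. It then needs one
analysis of flippable sets to separate the clusters, another of removal
sequences to connect them, and the satisfiability threshold to count
them.

We borrow three ideas from that work: running a bounded number of
removal rounds first (see also \cite{Gao}), the subcritical branching of
variables of degree two, and back-substitution. The simplification is
that the final core and the later rounds are not needed at all. A single
inequality, Eq.~(\ref{eq:runs}), shows that a rearrangement of the
remaining variables consists of pieces which are either logarithmic or
extensive. Connectivity, separation and complexity all follow from it.
Satisfiability follows from a one-line application of Parseval's
identity, Eq.~(\ref{eq:parseval}).

Section~\ref{sec:model} defines the ensembles and states the theorem.
Section~\ref{sec:lr} treats leaf removal, Sec.~\ref{sec:number} counts
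the fixed points, and Sec.~\ref{sec:org} determines their organisation.
Larger $K$ is discussed in Sec.~\ref{sec:beyond}, and
Sec.~\ref{sec:concl} lists what remains open. Two appendices contain the
routine calculations.

\section{The model}
\label{sec:model}

Fix $0<\alpha<1$. There are $N$ variables $s_i=\pm1$ and
$M=\lfloor\alpha N\rfloor$ functions $F_a$. A function has $K$ {\it input
slots} and one {\it output slot}. The input slots hold independent
uniformly chosen variables. The output slots hold uniformly chosen {\it
distinct} variables $o(a)$. This wiring defines the factor graph, with
one edge per slot. A fixed point satisfies $s_{o(a)}=F_a(s)$ for all $a$,
and $\Nfp$ is the number of fixed points. Each $F_a$ is drawn
independently and uniformly from its class, in one of two ensembles:
\begin{itemize}
\item[({\it a})] {\it Pure XOR:} $K\ge2$, and every function is plus or
minus the product of its inputs.
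\item[({\it b})] {\it Mixed:} $K=2$, and $\lfloor xM\rfloor$ functions are
of XOR type, where $0\le x\le1$. The others belong to the AND-OR class,
which consists of AND with all negations of inputs and output.
\end{itemize}
We write w.h.p.\ for ``with probability tending to one as
$N\to\infty$''. The event that no function contains a variable twice has
probability bounded away from zero, so the theorem below also holds if
repetitions are forbidden.

Join two fixed points when their Hamming distance is at most $d$, and
call the connected components {\it $d$-clusters}. For $\lambda>0$ put
\begin{equation}
r=1-e^{-\lambda},\quad \psi=\frac{\lambda}{e^\lambda-1},\quad
\mu=\lambda+\psi,\quad q=\frac{r}{1-\psi/K},\quad
A(\lambda)=\frac{\mu}{Kq^{K-1}}\ .
\label{eq:param}
\end{equation}
The threshold and the complexity are
\begin{equation}
\alpha_d=\min_{\lambda>0}A(\lambda)<1,\qquad
\Sigma=q\,(1-\psi)\left(1-\frac\mu K\right)\ln2\ ,
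\label{eq:sigma}
\end{equation}
where $\Sigma$ is evaluated at the largest root of $A(\lambda)=\alpha$.
For $K=2$ one finds $\alpha_d\simeq0.8839$.

\medskip
\noindent{\bf Theorem.} The following hold w.h.p., with constants $C,c>0$
depending only on $K$, $\alpha$ and $x$.
\begin{itemize}
\item[(i)] In both ensembles, $\ln\Nfp=N(1-\alpha)\ln2+o(N)$. For pure
XOR, $\Nfp=2^{N-M}$ exactly.
\item[(ii)] For pure XOR and $\alpha<\alpha_d$, the fixed points form a
single $(C\ln N)$-cluster.
\item[(iii)] For pure XOR and $\alpha_d<\alpha<1$, the number of
$(C\ln N)$-clusters is $e^{N\Sigma+o(N)}$, with $\Sigma>0$. They are at
mutual distance at least $cN$, and they all have the same size, which is
at least $e^{cN}$.
\item[(iv)] In the mixed ensemble with $\alpha<1/2$, the fixed points
form a single $(\ln N)^2$-cluster. For every $x>0$ there is
$\alpha_1(x)<1$ such that, for $\alpha_1(x)<\alpha<1$, the number of
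$cN$-clusters and the size of each are at least $e^{cN}$.
\end{itemize}

We use three elementary properties of the factor graph.
\begin{itemize}
\item[(G1)] W.h.p.\ no subgraph of bounded size has more edges than
nodes, since the expected number of such subgraphs is $O(1/N)$.
\item[(G2)] Neighbourhoods of fixed radius converge to a branching tree.
In this tree a variable occupies Poisson$(K\alpha)$ new input slots.
Unless it was reached through an output slot, it also occupies one with
probability $\alpha$. The neighbourhoods of two random nodes are
asymptotically independent, so averages of bounded local quantities
converge in probability to their tree values. Quantities exponential in
the degree are allowed too, because $\E\, y^{\deg v}=O(1)$ for each fixed
$y>0$.
\item[(G3)] W.h.p.\ every connected set of $k$ nodes has $O(k+\ln N)$
neighbours, uniformly in $k$. The union bound is given in
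App.~\ref{app:graph}.
\end{itemize}
By (G2), about $(1-\alpha)e^{-K\alpha}N$ variables are isolated. They can
be flipped one by one, so every cluster is exponentially large. This
settles the lower bounds on cluster sizes in (iii) and (iv).

\section{Leaf removal}
\label{sec:lr}

This section concerns pure XOR networks. A {\it leaf} is a variable which
occupies exactly one slot. Let $H_0$ be the whole network, and obtain
$H_{t+1}$ from $H_t$ by deleting every function containing a leaf of
$H_t$. The number $t$ of rounds never depends on $N$. Let $m_t$ be the
number of functions in $H_t$, and $n_t$ the number of variables
occurring in them.

\subsection{The network after $t$ rounds}

Give each variable one input or output {\it stub} for each slot of that
type which it occupies in $H_t$. Given the surviving functions and the
stub counts, {\it stubs are matched to slots uniformly and independently
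within the two types}. To see this, exchange the contents of two slots
of $H_t$ of the same type. This preserves the probability of the
network. The variables concerned are leaves in none of
$H_0,\dots,H_{t-1}$, so by induction it also preserves the degrees and
the deletions in each of the $t$ rounds.

The stub counts follow from the usual tree recursion
\cite{Molloy,CLPWZ}. Protect a function $a$ from deletion. Let $q_t$
(resp.\ $r_t$) be the probability that the variable in a given input slot
(resp.\ the output slot) of $a$ is a leaf in none of $H_0,\dots,H_{t-1}$.
Different branches are independent. Hence the other slots of an input
variable which survive $t$ rounds are Poisson$(\lambda_t)$ input slots
and Bernoulli$(\beta_t)$ output slots, where $q_0=r_0=1$ and
\begin{equation}
\lambda_t=K\alpha r_tq_t^{K-1},\quad \beta_t=\alpha q_t^K,\quad
r_{t+1}=1-e^{-\lambda_t},\quad q_{t+1}=1-e^{-\lambda_t}(1-\beta_t)\ .
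\label{eq:rec}
\end{equation}
For the output variable of $a$ the Bernoulli part is absent.

Without protection, $a$ survives exactly when none of its variables
becomes a leaf in this way. Thus $m_t/N\to\alpha r_tq_t^K>0$. Now give
input stubs weight $y$ and output stubs weight $z$. Pick a uniform input
or output stub, and multiply the weights of the {\it other} stubs of its
variable. A variable which has become a leaf has no other slot left, so
conditioning on the survival of $a$ gives the limiting means
\begin{equation}
\Gi_t=1+\frac{e^{\lambda_t(y-1)}(1-\beta_t+\beta_tz)-1}{q_t},\qquad
\Go_t=1+\frac{e^{\lambda_t(y-1)}-1}{r_t}\ .
\label{eq:G}
\end{equation}

\subsection{A contraction on both sides of the threshold}
\label{sec:contr}

We need weights $y,z>0$ and a number $\theta<1$ such that
\begin{equation}
(K-1)\Gi_t+\Go_t<\theta y,\qquad K\Gi_t<\theta z\ .
\label{eq:contr}
\end{equation}
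The limit of recursion (\ref{eq:rec}) is computed in
App.~\ref{app:sigma}. There are two cases.
\begin{itemize}
\item For $\alpha<\alpha_d$ we have $q_t,r_t\to0$. Since $K\ge2$, the
ratios $\lambda_t/q_t$, $\beta_t/q_t$ and $\lambda_t/r_t$ tend to zero.
Hence $\Gi_t,\Go_t\to1$, and (\ref{eq:contr}) holds for large $t$ with
the {\it large} weights $y=z=K+1$.

\item For $\alpha>\alpha_d$, the triple $(\lambda_t,q_t,r_t)$ tends to
the values (\ref{eq:param}) at the largest root of $A(\lambda)=\alpha$.
Moreover $e^{-\lambda_t}\beta_t\to q\psi/K$, and
\begin{equation}
B:=\frac{\lambda(1-q)}q<\frac{(1-\psi)^2}{K-1}\ .
\label{eq:stable}
\end{equation}
Take $z=\kappa y$ with $\kappa=K(1-\psi)/(K-1)$. Expanding (\ref{eq:G})
gives $\Gi_\infty=by+O(y^2)$ and $\Go_\infty=\psi y+O(y^2)$, where
$b=B+\kappa\psi/K$. Equation~(\ref{eq:stable}) says that
$(K-1)b<1-\psi$, that is,
\begin{equation}
(K-1)b+\psi<1,\qquad Kb<\kappa\ .
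\label{eq:linear}
\end{equation}
So there is one $\theta<1$ for which (\ref{eq:contr}) holds for every
sufficiently {\it small} $y$ and all $t\ge t(y)$.
\end{itemize}
In the second case App.~\ref{app:sigma} also gives
\begin{equation}
\lim_{t\to\infty}\lim_{N\to\infty}\frac{n_t-m_t}N=\frac\Sigma{\ln2}>0\ ,
\label{eq:excess}
\end{equation}
the inner limit being in probability.

\section{The number of fixed points}
\label{sec:number}

Let $W=2^{M-N}\Nfp$. In either ensemble,
\begin{equation}
W=2^{-N}\sum_s\prod_a\left[1+s_{o(a)}F_a(s)\right]=\sum_Sc_S,\qquad
c_S=2^{-N}\sum_s\prod_{a\in S}s_{o(a)}F_a(s)\ ,
\end{equation}
where $S$ runs over sets of functions and $c_\emptyset=1$. The number
$c_S$ is the Fourier coefficient of the $\pm1$-valued function
$\prod_{a\in S}F_a$ at the set $o(S)$. The squares of all its Fourier
coefficients sum to one, and $o(S)$ is an independent, uniformly random
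set of size $|S|$. Therefore
\begin{equation}
\sum_{|S|=k}\E\, c_S^2\le\binom Mk\Big/\binom Nk\le\alpha^k\ .
\label{eq:parseval}
\end{equation}
Negating $F_a$ preserves the ensemble and negates $c_S$ exactly when
$a\in S$. Thus $\E W=1$, and the $c_S$ are orthogonal given the wiring.
For any family ${\cal S}$ of sets of size larger than $L$, even one which
depends on the wiring, we obtain
\begin{equation}
\E\Big(\sum_{S\in{\cal S}}c_S\Big)^2\le\tau_L:=\frac{\alpha^L}{1-\alpha}\ .
\label{eq:tail}
\end{equation}
Only sets of bounded size remain to be examined.

\subsection{Pure XOR networks}

If $c_S\ne0$, every variable occupies an even number of slots of $S$. The
subgraph spanned by $S$ then has $(K+1)|S|$ edges and at most
$|S|+(K+1)|S|/2$ nodes. By (G1), w.h.p.\ this happens for no $S$ with
$1\le|S|\le L$. Since $L$ is arbitrary, (\ref{eq:tail}) gives $W\to1$ in
probability. The equations are affine over $\mathbb F_2$, so $W$ is zero
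or a power of two. Hence w.h.p.\ $W=1$, and {\it the $M$ equations are
linearly independent}.

\subsection{Mixed networks}

If $c_S\ne0$, each output of $S$ is also an input of $S$, since otherwise
the sum over that variable vanishes. Every function of $S$ thus leads to
a directed loop inside $S$. Let $U$ be the set of functions from which a
loop of length at most $L$ is reached in at most $L$ steps, and let
$W_U=\sum_{S\subset U}c_S$. By (\ref{eq:tail}), $\E(W-W_U)^2\le\tau_L$.

By (G1), w.h.p.\ the components of $U$ are single loops, with a tree
feeding the second, or {\it side}, input of each loop function. Then
$W_U$ is a product with one factor per loop. This factor is the mean
number of solutions of the loop when the sources of its trees are set
uniformly at random.

Fix $\ell<L$. The factors of the loops longer than $\ell$ multiply to one
plus a sum of terms $c_S$ with $|S|>\ell$. By (\ref{eq:tail}) their
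product is at least $1/2$, except with probability $4\tau_\ell+o(1)$.

For one of the remaining loops, single out a side input $j$. Whatever the
other side inputs are, one value of $s_j$ makes the loop solvable. Indeed,
at an AND-OR function the canalising value (the one which alone fixes the
output) cuts the loop, and at an XOR function $s_j$ reverses the sign of
the loop. The factor is therefore at least the smaller of the two
probabilities with which the tree of $j$ produces $s_j=\pm1$.

Call a variable {\it $n$-biased} if this smaller probability is below
$\eta_n=2^{-2^n}$. In the branching tree, cut at any depth, the root is
$n$-biased with probability at most $\alpha^n$. This is trivial for $n=0$,
and a source is never biased. Since $\eta_{n+1}=\eta_n^2$, an output can be
$(n+1)$-biased only if its $n$-biased inputs, set to their likely values,
determine it. If each input is $n$-biased with probability $p$, this has
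probability $p^2$ for XOR and $p^2+2p(1-p)/2=p$ for AND-OR. The root is
regulated with probability $\alpha$, which completes the induction.

The expected number of loops of length at most $\ell$ is below
$2^{\ell+1}$. If there are at most $n$ of them and none of the chosen side
inputs is $n$-biased, their factors multiply to at least $\eta_n^n$.
Altogether,
\begin{equation}
\Pr\left(W<\eta_n^n/4\right)\le4\tau_\ell+2^{\ell+1}\left(\alpha^n+1/n\right)
+16\,\tau_L\,\eta_n^{-2n}+o(1)\ .
\end{equation}
Choosing first $\ell$, then $n$, then $L$ makes this bound arbitrarily
small. Together with $\E W=1$, it shows that $\ln W$ is bounded in
probability. This proves (i).

\section{The organisation of fixed points}
\label{sec:org}

We first treat pure XOR networks. Let $V_t\subset\mathbb F_2^N$ be the
solution space of the homogeneous equations of $H_t$. Its elements are
the sets of variables occupying an even number of slots in every function
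of $H_t$. By Sec.~\ref{sec:number}, w.h.p.\ the fixed points form a coset
of $V_0$, and $\dim V_t=N-m_t$.

\subsection{Counting rearrangements}

Given an element of $V_t$, pair its slots arbitrarily within each
function. Regard each pair as an edge between the variables in its two
slots. We call a connected component of such a multigraph a {\it piece},
and its number of edges its {\it length}. Each piece again belongs to
$V_t$, so every element of $V_t$ is a sum of disjoint pieces. The pieces of
length zero are the $N-n_t$ variables absent from $H_t$.

We count pieces by exposing the matching of stubs to slots, as in
\cite{MR}. A {\it run} from a variable $v$ starts by opening all stubs of
$v$, and proceeds by steps of the following form:
\begin{enumerate}
\item Reveal the slot of the first open stub.
\item Choose another, unrevealed slot of the same function and reveal its
stub. If the variable of this stub has not been reached before, open all
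its other stubs.
\end{enumerate}
Revealed stubs cease to be open. A step is allowed only if the number of
open stubs lies between $1$ and $2\delta N$, for a small constant
$\delta>0$. The {\it weight} of a run is the product of the weights of its
open stubs. Let $X_n(v)$ be the total weight of all runs of $n$ steps from
$v$.

Assume (\ref{eq:contr}) and condition on the stub counts. If $\delta$ is
small enough, then w.h.p.\ these counts are such that
\begin{equation}
\E X_n(v)\le\theta^nX_0(v)\qquad\mbox{for all $v$ and all }n\le\delta N\ .
\label{eq:runs}
\end{equation}
To prove this, fix the choices made so far and condition on everything
they revealed. The stub in a chosen input slot is uniform among at least
$Km_t-2\delta N$ unrevealed input stubs. It is either open or attached to
a new variable. Revealing it therefore multiplies the weight on average by
at most
\begin{equation}
\frac{Km_t\,[\Gi_t+o(1)]+2\delta N/y}{Km_t-2\delta N}=\Gi_t+O(\delta)+o(1)\ .
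\end{equation}
For an output slot the same holds with $\Go_t$. A step which starts from
an input stub divides the weight by $y$, and can choose among at most
$K-1$ input slots and one output slot. A step which starts from an output
stub divides the weight by $z$, and can choose among at most $K$ input
slots. By (\ref{eq:contr}), the mean factor summed over the choices is at
most $\theta$ in both cases. Induction on $n$ gives (\ref{eq:runs}).

A piece of length $n$ defines a run from any of its variables: always
choose the paired slot. Unless it exceeds the limit on open stubs, this
run reaches exactly the variables of the piece and ends after $n$ steps
with weight one. Let $n_*=\lceil2\ln N/\ln(1/\theta)\rceil$, and call a
piece {\it short} if its length is less than $n_*$. We now insert the
weights of Sec.~\ref{sec:contr}.
\begin{itemize}
\item For $\alpha<\alpha_d$, every run has weight at least one, and
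$\sum_vX_0(v)=O(N)$ w.h.p. By (\ref{eq:runs}), w.h.p.\ no run has $n_*$
steps. Degrees are $O(\ln N)$ by (G3), so the limit on open stubs cannot
be met that early. Hence {\it all pieces are short}.

\item For $\alpha>\alpha_d$, take $y,z<1$. By (\ref{eq:runs}), the expected
number of pieces of length $n$ is at most
\begin{equation}
N\max(y,z)\,\theta^n,\qquad1\le n\le\delta N\ .
\label{eq:pieces}
\end{equation}
So w.h.p.\ none has length between $n_*$ and $\delta N$. The $k$ variables
of a piece lie in a connected set of at most $2k$ nodes, so its length is
$O(k+\ln N)$ by (G3). Hence, for some $c>0$, {\it all pieces with at most
$cN$ variables are short}.
\end{itemize}

\subsection{Clusters and complexity}

For each deleted function choose a leaf which caused its deletion, and
call it the {\it pivot}. Apart from its own function, a pivot occurs only
in functions deleted in strictly earlier rounds. Given $u\in V_t$, go
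through the rounds backwards and reset each pivot so as to satisfy its
equation. This defines a linear projection $\Pi$ of $V_t$ onto $V_0$. Its
kernel is spanned by the pivots, which are pieces of length zero. The
support of $\Pi u$ lies within distance $2t$ of that of $u$ in the factor
graph.

Let ${\cal P}\subset V_t$ be the span of the short pieces, and let
${\cal C}=\Pi{\cal P}$. A short piece lies in a connected set of $O(\ln N)$
nodes. Applying (G3) $2t$ times shows that its image under $\Pi$ has
$O(\ln N)$ variables. Each coset of ${\cal C}$ is therefore connected by
steps of size $C\ln N$.

For $\alpha<\alpha_d$ we have ${\cal P}=V_t$, hence ${\cal C}=V_0$. This proves
(ii).

For $\alpha>\alpha_d$, any $u\in V_0$ with at most $cN$ variables is a sum of
short pieces, so $u=\Pi u\in{\cal C}$. Fixed points in different cosets of
${\cal C}$ are thus more than $cN$ apart, and these cosets are the clusters.
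Since $\ker\Pi\subset{\cal P}$, their number ${\cal N}_{cl}$ satisfies
\begin{equation}
\log_2{\cal N}_{cl}=\dim V_t-\dim{\cal P}=n_t-m_t-\Delta\ ,
\end{equation}
where $\Delta$ is the dimension spanned by the short pieces of positive
length. By (\ref{eq:pieces}), $\E\Delta\le N\max(y,z)/(1-\theta)$.

For every admissible $y$ and $t$, the cosets are w.h.p.\ the
$\sqrt N$-clusters, so ${\cal N}_{cl}$ does not depend on these parameters.
We may thus take $y$ arbitrarily small, with $\theta$ fixed, and then $t$
arbitrarily large. Markov's inequality and (\ref{eq:excess}) give
$N^{-1}\ln{\cal N}_{cl}\to\Sigma$ in probability. This proves (iii).

\subsection{The two phases of mixed networks}
\label{sec:mixed}

Let $\alpha<1/2$. The variables downstream of a given one are dominated by
a subcritical branching process with binomial offspring of mean
$2\alpha+o(1)$. So w.h.p.\ each variable has $O(\ln N)$ descendants. Let
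$R$ be the set of variables from which a directed loop can be reached.
Counting directed paths which end on themselves gives
$\E|R|\le\sum_k2k(2\alpha)^{k-1}=O(1)$.

The inputs of a variable in $R$ lie in $R$, and the rest of the network is
acyclic. A fixed point is therefore specified by a solution on $R$ and by
arbitrary values of the unregulated variables outside $R$. Change the
former in one step and the latter one at a time. Each step affects only
descendants, hence w.h.p.\ at most $(\ln N)^2$ variables.

For $\alpha$ close to one we use the forbidden-distance argument of
\cite{gap}, with the pair count of \cite{LPPZ,MTBD}. On two configurations
at distance $\rho N$, the function $F_a$ takes different values with
probability $f_a(\rho)$. This equals $2\rho(1-\rho)$ for XOR and
$\rho-\rho^2/2$ for AND-OR. Both configurations satisfy equation $a$ exactly
when the first does and $F_a$ differs if and only if $s_{o(a)}$ differs.
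The random sign of $F_a$ makes the first event independent of the second,
with probability $1/2$. The expected number of ordered pairs of fixed
points at distance $\rho N$ is therefore $4^{N-M}\Pr(D=\rho N)$. Here $D$ is
a sum of $N$ independent bits, of which $N-M$ are fair and the others have
means $f_a(\rho)$.

The average of $f_a'(0)$ tends to $1+x>1$. Hence there are $\gamma,\rho_0>0$,
depending only on $x$, such that $\sum_af_a(\rho)\ge(1+\gamma)\rho N$ for all
$\rho\le3\rho_0$, all $\alpha$ close to one and large $N$. For these $\rho$,
Hoeffding's inequality $\Pr(D\le\E D-hN)\le e^{-2h^2N}$ bounds the expected
number of pairs by
\begin{equation}
4^{N-M}\exp\left\{-N(1-\alpha)^2/2-2N\gamma^2\rho^2\right\}\ .
\label{eq:pairs}
\end{equation}
Suppose also that $(1-\alpha)\ln2\le\gamma^2\rho_0^2$. Then w.h.p.\ no distance
in $[\rho_0N,3\rho_0N]$ occurs. By the triangle inequality, each
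$\rho_0N$-cluster has diameter below $\rho_0N$. By (\ref{eq:pairs}), the squares
of the cluster sizes then sum w.h.p.\ to at most $4^{N-M}e^{-N(1-\alpha)^2/3}$.
Part (i) and the Cauchy--Schwarz inequality give at least
$e^{N(1-\alpha)^2/4}$ clusters. This proves (iv), and completes the proof of
the theorem.

\section{Beyond $K=2$}
\label{sec:beyond}

The proof for pure XOR covers every $K\ge2$. Equation~(\ref{eq:sigma}) gives
$\alpha_d\simeq0.782$ and $0.699$ for $K=3$ and $4$, as in \cite{CLPWZ}. For
large $K$ and $\lambda=\ln K+\ln\ln K+\xi$ with $\xi$ bounded, we have
$KA(\lambda)=\lambda+e^{-\xi}+o(1)$. Since $A$ is unimodal,
\begin{equation}
\alpha_d=\frac{\ln K+\ln\ln K+1+o(1)}K\ .
\end{equation}
This confirms the first two terms of the expansion in \cite{CLPWZ}, and
corrects the third, given there as $\ln\ln\ln K$.

Part of the argument extends to any class obtained from one function by
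negating and permuting inputs and negating the output.
Equation~(\ref{eq:parseval}) still gives $\E W^2\le1/(1-\alpha)$, so
$\Pr(W\ge1/2)\ge(1-\alpha)/4$ by the Paley--Zygmund inequality. The pair count
needs only that the average sensitivity $f_a'(0)$ exceeds one. Every such
class therefore has exponentially many distant clusters for $\alpha$ close to
one, with probability at least $(1-\alpha)/4-o(1)$.

\section{Conclusion and outlook}
\label{sec:concl}

The fixed-point picture of \cite{CLPWZ} for XOR networks follows from two
estimates:
\begin{itemize}
\item Since the outputs are distinct, sets of $k$ functions contribute at
most $\alpha^k$ to the second moment of the normalised number of fixed
points.
\item After boundedly many rounds of leaf removal, the weighted count of
partial rearrangements contracts. Large weights give the easy phase, and
small weights give the complex one.
\end{itemize}
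The final leaf-removal core plays no role in this proof. For completeness,
App.~\ref{app:graph} checks that it becomes extensive at the same
$\alpha_d$.

We have not treated the point $\alpha=\alpha_d$, the core percolation lines of
mixed networks, or mixtures containing one-input functions. The main open
question concerns mixed networks between the two ranges in (iv). There,
the transition line found numerically in \cite{CLPWZ} remains unproved, as
does the predicted absence of clustering at $x=0$ for $\alpha\ge1/2$.

\appendix

\section{The threshold and the complexity}
\label{app:sigma}

Recursion (\ref{eq:rec}) is monotone, so $(q_t,r_t)$ decreases to its
greatest stationary solution $(q,r)$ in $[0,1]^2$. Let $\lambda$ and $\beta$
be the corresponding values. If $\lambda=0$, then $r=0$ and $q=\alpha q^K$,
hence $q=0$. If $\lambda>0$, then $r=1-e^{-\lambda}$, and the identities
$\mu=\lambda/r$ and $e^{-\lambda}\mu=\psi$ turn the stationary equations into
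\begin{equation}
\alpha q^{K-1}=\mu/K,\qquad e^{-\lambda}\beta=q\psi/K,\qquad q=r+q\psi/K\ .
\end{equation}
The non-zero solutions are thus the roots of $A(\lambda)=\alpha$ with $q\le1$.
There are none for $\alpha<\alpha_d$.

Along the curve (\ref{eq:param}) we have
$B=\mu(1-\psi/K)-\lambda=\psi(1-\mu/K)$. Using $\lambda r'=r\psi$,
$\lambda\mu'=\mu(1-\psi)$ and $\lambda\psi'=\psi(1-\mu)$, we find
\begin{eqnarray}
\lambda(K-\psi)\frac{A'}A&=&(1-\psi)(K-\psi)-(K-1)\psi(K+1-\mu-\psi)\nonumber\\
&=&K\psi\left[\frac{(1-\psi)^2}\psi-(K-1)\left(1-\frac\mu K\right)\right]\ .
\end{eqnarray}
As $\lambda$ grows, $\psi$ falls from $1$ to $0$ and $\mu$ rises from $1$ to
$\infty$. The bracket is therefore strictly increasing. It is negative near
$\lambda=0$, and positive at the point $\lambda_1$ where $\mu=K$, at which
$q=A=1$. So $A$ decreases to a unique minimum at some $\lambda_d<\lambda_1$ and
increases afterwards. For $\alpha_d<\alpha<1$, the largest root lies in
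$(\lambda_d,\lambda_1)$. There $\mu<K$, which gives $q<1$ and $\Sigma>0$. The
bracket is positive there, which is (\ref{eq:stable}).

It remains to count $H_t$. In the order of limits of (\ref{eq:excess}),
$m_t/N\to\alpha rq^K=\lambda q/K$. There are at most $(K+1)(m_t-m_{t+1})$
leaves, so their density tends to zero. In the tree, a variable has degree at
least two in $H_t$ exactly when at least two of its functions survive the
process in which it is never treated as a leaf. The number of these
functions is Poisson$(\lambda_t)$ plus Bernoulli$(\beta_t)$. Hence
$n_t/N\to r-\lambda e^{-\lambda}(1-\beta)=r-qB$, and
\begin{equation}
\frac{n_t-m_t}N\to q\left(1-\frac\psi K-B-\frac\lambda K\right)
=q\,(1-\psi)\left(1-\frac\mu K\right)\ .
\end{equation}
This is (\ref{eq:excess}). For $K=2$, the resulting $\Sigma$ agrees with the
combination $\Phi_1-2\alpha\Phi_2$ of the two terms computed in App.~B of
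\cite{CLPWZ}. The closed formula in the main text of that paper does not
vanish at $\alpha=1$, and appears to be misprinted.

\section{Two details on the factor graph}
\label{app:graph}

\subsection{Proof of (G3)}

We may assume $k\le N/2$. There are at most
$\binom{2N}kk^{k-2}\le(2eN)^k$ trees on $k$ nodes. Each edge can use $K+1$
slots, and $k-1$ given slots have prescribed contents with probability at
most $(2/N)^{k-1}$. Given these contents, the number $Y$ of other input
slots holding a variable of the tree satisfies $\E e^Y\le e^{2Kk}$. The tree
has at most $Y+(K+1)k$ neighbours. The probability that some tree has
$Y>C(k+\ln N)$ is at most
\begin{equation}
\sum_{k\ge1}N\left[4e^{2K+1}(K+1)\right]^ke^{-C(k+\ln N)}\ ,
\end{equation}
which tends to zero for a large constant $C$.

\subsection{The final core}

For pure XOR and $\alpha<\alpha_d$, the final core has $o(N)$ functions
w.h.p., because it lies in every $H_t$. For $\alpha>\alpha_d$, continue from
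$H_t$ one function at a time: reveal the slot of a leaf, then reveal and
delete the other $K$ stubs of that function in turn. Score $1$ for each leaf
with an input stub and $\kappa$ for each leaf with an output stub.

A revealed stub creates a leaf only if its variable has two stubs left. The
mean score created is thus given by the linear terms of (\ref{eq:G}). It is
arbitrarily close to $b$ for an input slot and to $\psi$ for an output slot,
as long as $t$ is large and fewer than $\varepsilon N$ functions have been
deleted, with $\varepsilon$ small and independent of $t$. By (\ref{eq:linear}),
each deletion lowers the total score on average by at least a fixed positive
constant. The initial score divided by $N$ tends to zero as $t\to\infty$. By
optional stopping, the same holds in probability for the number of further
deletions divided by $N$. The final core therefore has $N\lambda q/K+o(N)$
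functions w.h.p.

\end{document}
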